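# Optimal Conformal Prediction-Powered Inference from a Single Private Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction-powered inference turns one calibration, which may be differentially private, into confidence intervals for tasks that are chosen later. However, with noisy labels its intervals need not shrink: their length has a floor, set by the size and miscoverage of the prediction sets, that no amount of data removes. In this paper we replace this floor by the best possible one. We impute all missing labels jointly, subject to the calibrated miscoverage rates of many set predictors. The resulting intervals are private and valid in finite samples, and for discrete labels their length vanishes for every bounded task. For every class of tasks $\Phi$ and distribution $P$, we identify the exact limit $D(\Phi,P)$ on the length of the longest interval. No valid private procedure beats it at any sample size, even if it is designed for $\Phi$ and $P$. Our calibration knows neither, yet attains the limit for all classes at once when the labels are discrete, and under a regularity condition otherwise. We also treat Z- and M-estimation, and compute $D$ in several cases.

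## 1 Introduction

Labelled data are often both scarce and sensitive. A data holder may be willing to publish one private summary, which analysts then combine with unlabelled data to answer questions that were not anticipated. Csillag et al. (2025) showed that a conformal set predictor $C$ can serve as this summary. For $\phi$ with values in $[0,1]$, their main result (Lemma 2.1 and Propositions 2.3–2.4 there) gives a valid interval for $\mathbb E[\phi(Y)]$ of length

$$\mathbb E[\operatorname{leb}\operatorname{hull}\phi(C(X))]+2\operatorname{Err}(C)+O(n^{-1/2}),\tag{1}$$

where $\operatorname{Err}(C)=\mathbb P[Y\notin C(X)]$ is treated as known and $n$ is the number of unlabelled points. The first two terms do not depend on $n$. For the mean of a binary label they add up to at least twice the Bayes error, whichever $C$ is used.

In this paper we determine exactly how much of this floor is necessary. The loss comes from imputing each label separately, which lets every label move in the same direction. We instead require the whole vector of imputed labels to reproduce the calibrated miscoverage rates. For a fixed task with discrete labels, this removes the floor. For very rich classes of tasks a floor remains, and we prove that every private procedure has it.

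**Our contributions**

- We construct intervals from one $\varepsilon$-private, task-agnostic calibration on $m$ labelled points. They are valid in finite samples without knowledge of any miscoverage rate, even for tasks selected using the labelled data. For a function of a finite label, a classifier with error $\eta$ and $\varepsilon\le1$, their length is $O(\sqrt{\eta/m}+1/(m\varepsilon)+1/\sqrt n)$ (Proposition 2.3).
- We prove that this one procedure is asymptotically optimal, with exact constant, for every distribution and every class of tasks on discrete labels. Continuous labels require a regularity condition. The matching lower bound holds at every sample size, for all private procedures and for all post-hoc valid ones (Theorems 2.4 and 2.6).
- For finite labels, the same intervals are also optimal under a second criterion, the length for the hardest fixed task (Theorem 2.7).

### 1.1 Related work

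**Prediction-powered inference.** Standard methods (Angelopoulos et al., 2023a;b; van der Laan & van der Laan, 2026) give shrinking intervals, but return to the labelled data for each task. Csillag et al. (2025) avoid this through conformal calibration, including the private calibration of Angelopoulos et al. (2021). Theirs is the closest work to ours. It gives no lower bound.

**Private releases.** Noisy and hierarchical histograms are classical (Dwork et al., 2006; Hay et al., 2010), and Lei (2011) used noisy histograms for M-estimation problems specified later. Bassily et al. (2020) study private query release with public data for VC classes. These works bound estimation errors. We study distribution-free intervals over arbitrary classes, where the optimal length need not vanish.

**Bounds from summaries.** Optimizing over everything compatible with given marginals is the basic device of partial identification (Cross & Manski, 2002). Li (2026) applies it to machine-learned proxies through optimal transport, and Chen et al. (2026) obtain linear-programming bounds from calibrated language-model outputs. Cellwise label frequencies underlie Venn predictors (Vovk et al., 2005), and prediction sets for label vectors appear in batch conformal prediction (Gazin et al., 2024). Our construction combines these ingredients. What is new, to our knowledge, is its optimality among all private procedures.

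**Distribution-free lower bounds.** Barber (2020) found a nonvanishing optimal length for intervals on $\mathbb P[Y=1\mid X]$, and matched it using partitions. We borrow from that line of work the device of resampling from a much larger sample. We combine it with two other known principles: a private output depends little on which sample was drawn (Cummings et al., 2016), and sets of small diameter in a product space have small measure (Ahlswede & Althöfer, 1994). We prove the versions that we need.

## 2 Method

We first describe joint imputation for arbitrary set predictors. We then give a specific private calibration, prove that it is optimal, and extend it to Z- and M-estimation.

Let $Z=(X,Y)\sim P$ take values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. We have $m$ labelled i.i.d. samples. We also have $n$ further i.i.d. samples, whose covariates $\mathbf X=(X_1,\dots,X_n)$ are observed and whose labels $\mathbf Y$ are missing. Fix $\alpha\in(0,1/2)$.

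A *task* is a Borel function $\phi:\mathcal X\times\mathcal Y\to[0,1]$, and its target is $P\phi=\mathbb E[\phi(Z)]$. Other bounded ranges follow by rescaling. For vectors of any length $k$, write

$$\bar\phi(\mathbf x,\mathbf y)=\frac1k\sum_{i=1}^k\phi(x_i,y_i).$$

Classes of tasks $\Phi$ are countable. An uncountable class is represented by a countable subclass that approximates each member on every finite set of points. Such a subclass exists in all our examples, and passing to it does not change the supremum of our interval lengths. Suprema over labels are universally measurable, which suffices throughout. We write $|I|$ for the length of an interval, with $|\emptyset|=0$.

### 2.1 Warmup: joint imputation for means

Consider the following procedure.

(i) From the labelled data, produce finitely many set predictors $C_l$ and intervals $\Gamma_l$ for their miscoverage frequencies.

(ii) Form the set of compatible label vectors,
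$$K=\Big\{\mathbf y\in\mathcal Y^n:\ \frac1n\sum_{i=1}^n\mathbb 1[y_i\notin C_l(X_i)]\in\Gamma_l\ \text{ for all } l\Big\}.$$

(iii) With $h=\sqrt{\log(4/\alpha)/(2n)}$, report
$$I_\phi=\Big[\inf_{\mathbf y\in K}\bar\phi(\mathbf X,\mathbf y)-h,\ \ \sup_{\mathbf y\in K}\bar\phi(\mathbf X,\mathbf y)+h\Big],\tag{2}$$
or the empty set if $K$ is empty.

The labelled data enter only in step (i), so the intervals inherit its privacy. The next lemma relates them to pointwise imputation.

**Lemma 2.1.** *For every task $\phi$ and all real numbers $\lambda_l$,*
$$\sup_{\mathbf y\in K}\bar\phi(\mathbf X,\mathbf y)\le\frac1n\sum_{i=1}^n\sup_{y}\Big\{\phi(X_i,y)-\sum_l\lambda_l\mathbb 1[y\notin C_l(X_i)]\Big\}+\sum_l\sup_{\gamma\in\Gamma_l}\lambda_l\gamma .$$

*Proof.* Subtract and add $\sum_l\lambda_l\mathbb 1[y_i\notin C_l(X_i)]$ in the $i$th term of $\bar\phi$, and bound the two resulting averages separately. ∎

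Take $\lambda=1$ for one predictor $C$ with nonempty sets and $\Gamma=[0,\operatorname{Err}(C)+h]$, and $\lambda=0$ for the others. Applied to $\phi$ and $1-\phi$, the lemma shows that (2) lies inside the interval of Csillag et al. (2025), up to $O(n^{-1/2})$. Further constraints can only shrink it.

**Proposition 2.2.** *If $\mathbb P[\mathbf Y\in K]\ge1-\alpha/2$, then $\mathbb P[P\phi\in I_\phi]\ge1-\alpha$. This remains true if $\phi$ is selected using the labelled data and the output of step (i).*

*Proof.* The task is independent of $(\mathbf X,\mathbf Y)$. By Hoeffding's inequality, $|\bar\phi(\mathbf X,\mathbf Y)-P\phi|\le h$ with probability at least $1-\alpha/2$. If also $\mathbf Y\in K$, then $P\phi\in I_\phi$. ∎

### 2.2 One private calibration for all tasks

Fix refining sequences of finite Borel partitions $\mathcal A_j$ of $\mathcal X$ and $\mathcal B_j$ of $\mathcal Y$ that generate the Borel $\sigma$-algebras. If $\mathcal Y$ is finite, let every $\mathcal B_j$ consist of singletons. A pretrained model enters through these partitions. For instance, $\mathcal A_1$ may group the points by predicted label.

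The *cells of level $j$* are the $J_j$ sets $E=A\times B$ with $A\in\mathcal A_j$ and $B\in\mathcal B_j$. Each cell defines a set predictor $C_E(x)=\{y:(x,y)\notin E\}$, with $\operatorname{Err}(C_E)=P(E)$. We use all levels $j\le j_m$, for any sequence $1\le j_m\to\infty$. Put

$$\pi_j=\frac1{j(j+1)},\qquad L_j=\log\frac{10J_j}{\alpha\pi_j},\qquad \rho_j=\sqrt{\frac{L_j}m}+\sqrt{\frac{L_j}n},\qquad b_j=\frac{2L_j}{m\varepsilon\pi_j}.$$

For each cell of level $j$, release $\tilde p_E$, the frequency of $E$ in the labelled sample plus independent Laplace noise of scale $2/(m\varepsilon\pi_j)$. Then set

$$\Gamma_E=\Big[\big(\sqrt{(\tilde p_E-b_j)_+}-\rho_j\big)_+^2,\ \ \big(\sqrt{(\tilde p_E+b_j)_+}+\rho_j\big)^2\Big].$$

From now on, $K$ and $I_\phi$ refer to this calibration. Let $\eta_j=1-\sum_{A\in\mathcal A_j}\max_{B\in\mathcal B_j}P(A\times B)$ be the error of the best classifier at level $j$. We write $\operatorname{osc}$ for supremum minus infimum.

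**Proposition 2.3.** *The release is $\varepsilon$-differentially private. With probability at least $1-\alpha/2$, we have $\mathbf Y\in K$ and*
$$|I_\phi|\le\frac1n\sum_{i=1}^n\operatorname*{osc}_{y\in\mathcal Y}(\phi-\psi)(X_i,y)+4\rho_j\sqrt{J_j\eta_j}+J_j(7\rho_j^2+6b_j)+2h,$$
*simultaneously for all tasks $\phi$, all $j\le j_m$, and all tasks $\psi$ that are constant on the cells of level $j$.*

Suppose the labels are finite and $\mathcal A_1$ is given by a classifier with error $\eta$, so that $\eta_1\le\eta$. For any function $\phi$ of the label, taking $j=1$ and $\psi=\phi$ gives the rate stated in the introduction.

Each endpoint of $I_\phi$ is a minimum-cost flow problem. For the lower one, point $i$ sends one unit to a finest cell $A\times B$ with $X_i\in A$, at cost $\inf_{y\in B}\phi(X_i,y)$. The unit then passes through the coarser cells that contain it. The flow through each cell $E$ must be an integer in $n\Gamma_E$.

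### 2.3 The optimal length

A *centre* of order $k$ is a family of Borel functions $c_\phi:\mathcal X^k\to[0,1]$, one for each $\phi\in\Phi$. Its *score* is
$$s_c(\mathbf x,\mathbf y)=\sup_{\phi\in\Phi}|\bar\phi(\mathbf x,\mathbf y)-c_\phi(\mathbf x)|.$$
Define
$$D_k=2\inf_c P^k s_c,\qquad D=D(\Phi,P)=\inf_kD_k.\tag{3}$$

Thus $D/2$ is the smallest worst-task error with which the averages of a large batch can be predicted from its covariates, by someone who knows $P$. If $\Phi$ is Glivenko–Cantelli for $P$, the centre $c_\phi=P\phi$ shows that $D=0$. This includes all finite classes.

For continuous labels we must also measure variation inside the cells. Let $\mathcal B_j(y)$ be the member of $\mathcal B_j$ that contains $y$, and put
$$\omega_{j,k}(\mathbf x,\mathbf y)=\sup_{\phi\in\Phi}\frac1k\sum_{i=1}^k\operatorname*{osc}_{y\in\mathcal B_j(y_i)}\phi(x_i,y),\qquad\Omega=\inf_{j,k}P^k\omega_{j,k}.$$

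**Theorem 2.4 (Upper bound).** *For every $P$ and every $\Phi$, as $m$, $n$ and $m\varepsilon$ tend to infinity,*
$$\mathbb E\Big(\sup_{\phi\in\Phi}|I_\phi|-D(\Phi,P)-2\Omega\Big)_+\longrightarrow0.$$

*Proof sketch.* The difference of $\bar\phi$ between two imputations is at most the sum of their average scores over all $k$-tuples of points. The score can be bounded by a step function plus a small error that depends only on the covariates. The calibration fixes the average of every step function, uniformly over $K$. So the procedure benefits from the best centre without ever computing it. ∎

**Remark 2.5.** We have $\Omega=0$ in each of the following cases.

(a) The labels are countable, each is eventually a singleton of $\mathcal B_j$, and $\Phi$ is arbitrary.

(b) The diameter of $\mathcal B_j(y)$ tends to zero for each $y$, and $\{\phi(x,\cdot):\phi\in\Phi\}$ is equicontinuous for each $x$.

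(c) $Y$ is real and atomless, the $\mathcal B_j$ consist of intervals, and each task has the form $g(x)v(y)$, where $0\le g\le1$ and $v$ has total variation at most $V$.

In (a) and (b), $\omega_{j,1}\to0$ pointwise. In (c), $k$ labels almost surely lie in distinct cells for large $j$, and then $\omega_{j,k}\le V/k$. Bounded convergence gives the claim in each case.

We now show that $D$ cannot be improved. A *procedure for $\Phi$* is any randomized map from the labelled sample and $\mathbf X$ to a family of closed intervals $(I'_\phi)_{\phi\in\Phi}$. We call it:

- *valid* if, under every distribution $Q$, each $I'_\phi$ contains $Q\phi$ with probability at least $1-\alpha$;
- *post-hoc valid* if this also holds when $\phi$ is a function of the labelled sample;
- *$(\varepsilon,\delta)$-private* if, for each $\mathbf X$, the laws $\mu,\mu'$ of the family under labelled samples that differ in one record satisfy $\mu(S)\le e^\varepsilon\mu'(S)+\delta$ for all events $S$.

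Any family computed from one private release and $\mathbf X$ is private. By Propositions 2.2 and 2.3, ours is both $(\varepsilon,0)$-private and post-hoc valid. Simultaneous coverage of all tasks is never required.

**Theorem 2.6 (Lower bound).** *Fix any $m$, $n$, $P$ and $\Phi$.*

*(a) Every valid $(\varepsilon,\delta)$-private procedure with $\varepsilon<\infty$ satisfies*
$$\mathbb P\Big[\sup_{\phi\in\Phi}|I'_\phi|\ge D(\Phi,P)\Big]\ge1-2\alpha-2m\delta.$$

*(b) Every post-hoc valid procedure, private or not, satisfies the same bound with right-hand side $1-2\alpha$.*

*Proof sketch.* Draw a huge population from $P$ and sample the data from it. The output barely depends on the population's labels, yet it must cover the population's averages. Short intervals would therefore give a set of labellings with small diameter and nonnegligible probability. By concentration, the midpoints of this set would form a centre that beats (3). ∎

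When $\Omega=0$, it follows that $D$ is the infimum of the lengths that a valid $(\varepsilon,0)$-private procedure can guarantee with probability tending to one. Proposition B.1 extends this to $\Omega>0$, using a calibration tailored to $\Phi$ and $P$. Proposition B.2 shows that a task-agnostic calibration does need some regularity when the labels are continuous.

The longest interval may belong to a task that depends on the sample. One may ask instead for the hardest *fixed* task. Let $\mathcal Q_j$ be the set of distributions that have covariate marginal $P_X$ and agree with $P$ on the cells of level $j$. Define
$$D^\circ=\inf_j\ \sup_{\phi\in\Phi}\ \sup_{Q,Q'\in\mathcal Q_j}(Q\phi-Q'\phi).$$

**Theorem 2.7.** *Let $\mathcal Y$ be finite, and fix any $P$ and $\Phi$.*

*(a) As $m$, $n$ and $m\varepsilon$ tend to infinity, $\sup_{\phi\in\Phi}\mathbb E(|I_\phi|-D^\circ)_+\to0$.*

*(b) For all $m$, $n$ and $w<D^\circ$, every valid $(\varepsilon,\delta)$-private procedure with $\varepsilon<\infty$ satisfies*
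$$\sup_{\phi\in\Phi}\mathbb P\big[|I'_\phi|>w\big]\ge1-2\alpha-2m\delta.$$

### 2.4 Z-estimation and M-estimation

Suppose that $\theta^\star$ solves $\mathbb E[\psi(Z;\theta^\star)]=0$, where $\psi$ takes values in $[-1,1]$. Put $\phi_\theta=(1+\psi(\cdot;\theta))/2$ and $\widehat\Theta=\{\theta:1/2\in I_{\phi_\theta}\}$. For M-estimation, $\psi$ is the derivative of the loss.

**Proposition 2.8.** *We have $\mathbb P[\theta^\star\in\widehat\Theta]\ge1-\alpha$. Suppose also that $\{\phi_\theta\}$ is Glivenko–Cantelli for $P$ with $\Omega=0$, and that $\inf_{|\theta-\theta^\star|>t}|\mathbb E\psi(Z;\theta)|>0$ for all $t>0$. Then $\widehat\Theta$ lies in any given neighbourhood of $\theta^\star$ with probability tending to one as $m,n,m\varepsilon\to\infty$.*

By Remark 2.5(c), this covers every unique quantile of an atomless label.

## 3 Case Studies

We now evaluate the optimal length and compare it with (1). All comparisons are analytical. The argument of Csillag et al. (2025) applies equally when $\phi$ depends on $x$. For a predictor with nonempty sets, their floor is
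$$S(\phi,C)=\mathbb E[\operatorname{leb}\operatorname{hull}\phi(X,C(X))]+2\operatorname{Err}(C).$$

**Proposition 3.1.** *Let $P_X$ be atomless.*

*(a) If $\mathcal Y=[0,1]$ and $\Phi$ consists of all tasks that are $1$-Lipschitz in $y$, then $D=2\,\mathbb E|Y-\operatorname{med}(Y\mid X)|$.*

*(b) If $\mathcal Y$ is finite and $\Phi$ consists of all tasks, then $D=\mathbb E\min\{1,2(1-p^\star(X))\}$, where $p^\star(x)=\max_y\mathbb P[Y=y\mid X=x]$.*

### 3.1 Prevalence

Let $Y$ be binary and $\phi(x,y)=y$. Given $X=x$, a singleton set contributes at least $2(1-p^\star(x))$ to $S(\phi,C)$. The full set contributes $1$, which is no smaller. Hence $S(\phi,C)$ is at least twice the Bayes error for every $C$. Our length tends to zero at the parametric rate, by Proposition 2.3.

### 3.2 Regression with occasional large errors

Let $Y=1/2+\xi$, where $\xi\in[-1/2,1/2]$ is symmetric and independent of an atomless $X$. Suppose that $\mathbb P[|\xi|>t]=\min\{1,\sigma/t\}$ for $t<1/2$, with $0<\sigma\le1/8$.

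A set whose hull has length $\ell<1$ misses one of the two tails beyond $1/2\pm\ell/2$. It therefore contributes at least $\ell+\min\{1,2\sigma/\ell\}\ge\sqrt{8\sigma}$ to the floor for the mean of $Y$. A hull of length $1$ contributes at least as much. So $S(\phi,C)\ge\sqrt{8\sigma}$ for every $C$.

With dyadic $\mathcal B_j$, our limiting length for this task is zero. Even over the entire class of Proposition 3.1(a), it is at most $2\sigma\log(e/(2\sigma))$, which is almost quadratically smaller.

### 3.3 All tasks at once

In Proposition 3.1(b), let $C(x)$ be the most likely label if $p^\star(x)\ge1/2$, and all of $\mathcal Y$ otherwise. Then $S(\phi,C)\le D$ for every task. So for the largest possible class, and with an oracle set predictor, Theorem 2.6 shows that the floor in (1) is optimal. Our procedure matches this oracle without knowing $p^\star$, while also being optimal on every smaller class.

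## 4 Conclusion

Joint imputation replaces the floor of conformal prediction-powered inference by the exact limit imposed by privacy or by post-hoc validity. For discrete labels, one calibration attains this limit for every distribution and class of tasks. Validity and the lower bounds hold in finite samples. The matching upper bounds are asymptotic, and we claim no rate that is uniform in $P$ and $\Phi$. The corresponding question for e-values is not addressed here.

## A Theorems and Proofs

For a set $H$ of label vectors, write
$$\operatorname{diam}_{\mathbf x}H=\sup_{\mathbf y,\mathbf y'\in H}\ \sup_{\phi\in\Phi}|\bar\phi(\mathbf x,\mathbf y)-\bar\phi(\mathbf x,\mathbf y')|.$$
Let $\widehat P_{\mathbf y}$ be the empirical law of $(X_i,y_i)_{i\le n}$, and $\widehat P_X$ that of $(X_i)_{i\le n}$. Total variation distance is $\operatorname{TV}(\mu,\nu)=\sup_S(\mu(S)-\nu(S))$.

### A.1 Proof of Proposition 2.3

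*Privacy.* Replacing one record changes the vector of level-$j$ frequencies by at most $2/m$ in $\ell_1$. So level $j$ is a Laplace mechanism with parameter $\varepsilon\pi_j$. These parameters sum to at most $\varepsilon$.

*Coverage.* Let $\hat p$ be a frequency from $N$ independent trials with success probability $p$. Chernoff's bound and the inequality $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$ for Bernoulli laws give
$$\mathbb P\big[|\sqrt{\hat p}-\sqrt p|>\sqrt{L/N}\big]\le2e^{-L}.$$
Let $\hat p_E$ be the labelled frequency of a cell $E$ of level $j$. Except with probability $5e^{-L_j}$,
$$|\sqrt{\hat p_E}-\sqrt{P(E)}|\le\sqrt{L_j/m},\qquad\big|\widehat P_{\mathbf Y}(E)^{1/2}-\sqrt{P(E)}\big|\le\sqrt{L_j/n},\qquad|\tilde p_E-\hat p_E|\le b_j.$$
The failure probabilities sum to at most $\sum_j5J_je^{-L_j}\le\alpha/2$. Work on the complementary event. There $\widehat P_{\mathbf Y}(E)\in\Gamma_E$ for every cell, so $\mathbf Y\in K$.

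*Length.* Drop the subscript $j$ and put $v=(\tilde p_E+b)_+$. Then $\sqrt v\le\sqrt{P(E)}+\rho+\sqrt{2b}$. Using $(\sqrt u-\rho)_+^2\ge u-2\rho\sqrt u$ and $4\rho\sqrt{2b}\le2\rho^2+4b$, we get
$$|\Gamma_E|\le2b+4\rho\sqrt v+\rho^2\le4\rho\sqrt{P(E)}+7\rho^2+6b.$$
For each $A\in\mathcal A_j$, let $B_A$ maximize $P(A\times B)$. Any $\mathbf y,\mathbf y'\in K$ give the same mass to $A\times\mathcal Y$, so
$$\bar\psi(\mathbf X,\mathbf y)-\bar\psi(\mathbf X,\mathbf y')=\sum_A\sum_{B\ne B_A}\big(\psi(A,B)-\psi(A,B_A)\big)\,(\widehat P_{\mathbf y}-\widehat P_{\mathbf y'})(A\times B).$$
This is at most $\sum_A\sum_{B\ne B_A}|\Gamma_{A\times B}|$. These cells have total probability $\eta_j$, so Cauchy–Schwarz bounds the sum by $4\rho\sqrt{J\eta_j}+J(7\rho^2+6b)$. The difference of the averages of $\phi-\psi$ is at most the oscillation term. Adding $2h$ finishes the proof. ∎

### A.2 Proofs of Theorem 2.4 and Proposition 2.8

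Let $K^+=K\cup\{\mathbf Y\}$. Since $\sup_\phi|I_\phi|\le\operatorname{diam}_{\mathbf X}K^+ +2h$, it suffices for the theorem to prove
$$\mathbb E(\operatorname{diam}_{\mathbf X}K^+-D-2\Omega)_+\to0.\tag{4}$$

*Step 1: cell frequencies.* Let
$$T_j=\sup_{\mathbf y\in K^+}\frac12\sum_{E\text{ of level }j}|\widehat P_{\mathbf y}(E)-P(E)|\in[0,1].$$
Fix $j$. Eventually $j\le j_m$. Both endpoints of each $\Gamma_E$ converge in probability to $P(E)$, and so does $\widehat P_{\mathbf Y}(E)$. Hence $\mathbb ET_j\to0$.

*Step 2: choice of a centre.* An average of $k+1$ terms is the mean of its leave-one-out averages. Averaging a centre of order $k$ over the leave-one-out subvectors therefore shows that $D_{k+1}\le D_k$. The same identity shows that $P^k\omega_{j,k}$ is nonincreasing in $k$. It is also nonincreasing in $j$. Given $\zeta>0$, we can thus choose $k$, $j_0$ and a score $s=s_c$ of order $k$ with
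$$2P^ks\le D+\zeta,\qquad P^k\omega_{j_0,k}\le\Omega+\zeta.$$

*Step 3: a bound that holds for all labels.* For $\mathbf B\in\mathcal B_{j_0}^k$, put
$$s^+(\mathbf x,\mathbf B)=\sup_{\mathbf y\in B_1\times\dots\times B_k}s(\mathbf x,\mathbf y).$$
Let $\tau(\cdot,\mathbf B)$ be the conditional expectation of $s^+(\cdot,\mathbf B)$ under $P_X^k$ given the partition $\mathcal A_j^k$, taken to be zero on null cells. There are finitely many $\mathbf B$. By martingale convergence, we can fix $j\ge j_0$ so that
$$\Delta(\mathbf x):=\max_{\mathbf B}|s^+(\mathbf x,\mathbf B)-\tau(\mathbf x,\mathbf B)|\quad\text{satisfies}\quad P_X^k\Delta\le\zeta.$$
View $s^+$ and $\tau$ as functions of $(\mathbf x,\mathbf y)$, through the cells that contain $\mathbf y$. Then $s\le s^+\le s+\omega_{j_0,k}$. Consequently
$$s(\mathbf x,\mathbf y)\le\tau(\mathbf x,\mathbf y)+\Delta(\mathbf x)\ \text{ for all }(\mathbf x,\mathbf y),\qquad 2P^k\tau\le D+2\Omega+5\zeta.$$
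The function $\tau$ lies in $[0,1]$ and is constant on products of cells of level $j$. Total variation is subadditive over products, so $\widehat P_{\mathbf y}^k\tau\le P^k\tau+kT_j$ for every $\mathbf y\in K^+$.

*Step 4: averaging over tuples.* Average the definition of $s$ over all $n^k$ ordered tuples of indices. For every $\phi\in\Phi$ and $\mathbf y\in K^+$, this gives
$$|\bar\phi(\mathbf X,\mathbf y)-\widehat P_X^kc_\phi|\le\widehat P_{\mathbf y}^ks\le P^k\tau+kT_j+\widehat P_X^k\Delta.$$
The quantity $\widehat P_X^kc_\phi$ does not depend on $\mathbf y$. Therefore
$$\operatorname{diam}_{\mathbf X}K^+\le D+2\Omega+5\zeta+2kT_j+2\widehat P_X^k\Delta.$$
At most a fraction $k^2/n$ of the tuples repeat an index, so $\mathbb E\widehat P_X^k\Delta\le\zeta+k^2/n$. The limit superior in (4) is thus at most $7\zeta$. Since $\zeta$ was arbitrary, Theorem 2.4 follows. ∎

In Proposition 2.8, coverage follows from Proposition 2.2 applied to $\phi_{\theta^\star}$. Every $\theta\in\widehat\Theta$ satisfies
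$$\tfrac12|\mathbb E\psi(Z;\theta)|=|P\phi_\theta-\tfrac12|\le h+\operatorname{diam}_{\mathbf X}K^++\sup_{\theta'}|\bar\phi_{\theta'}(\mathbf X,\mathbf Y)-P\phi_{\theta'}|.$$
Here $D=\Omega=0$, so the right-hand side tends to zero in probability by (4) and the Glivenko–Cantelli property. The separation assumption gives the claim. ∎

### A.3 Proof of Theorem 2.6

Write $\mathcal M(\mu,\nu)$ for the law of a procedure's output when the labelled sample has law $\mu$ and the unlabelled covariates independently have law $\nu$. The output space is standard Borel because $\Phi$ is countable. The first two lemmas hold for any standard Borel output space.

**Lemma A.1.** *Let $\kappa_z$ be a Markov kernel with $\kappa_z(S)\le e^\varepsilon\kappa_{z'}(S)+\delta$ for all $z,z',S$, and let $\bar\kappa=\int\kappa_z\,P(dz)$. There is a jointly measurable $g_z(o)\in[0,e^\varepsilon]$ with $\int g_z\,d\bar\kappa\le1$ such that, with $\bar g=\int g_z\,P(dz)$,*
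$$\kappa_z(S)-\bar\kappa(S)\le\delta+\int_S(g_z-\bar g)\,d\bar\kappa\qquad\text{for all }z,S.$$

*Proof.* Take a jointly measurable density of the part of $\kappa_z$ that is absolutely continuous with respect to $\bar\kappa$, and let $g_z$ be its minimum with $e^\varepsilon$. Then $\kappa_z-g_z\bar\kappa$ is the positive part of the measure $\kappa_z-e^\varepsilon\bar\kappa$. Integrating the hypothesis over $z'\sim P$ shows that this part has mass at most $\delta$. Thus $\kappa_z(S)\le\delta+\int_Sg_z\,d\bar\kappa$. Integrating $g_z\bar\kappa\le\kappa_z$ over $z\sim P$ gives $\int_S\bar g\,d\bar\kappa\le\bar\kappa(S)$. Combine the two inequalities. ∎

**Lemma A.2.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-private, and let $Q$ be the empirical law of $(Z_1,\dots,Z_N)\sim P^N$. Then*
$$\mathbb E\operatorname{TV}\big(\mathcal M(Q^m,Q_X^n),\mathcal M(P^m,Q_X^n)\big)\le m\Big(\delta+\sqrt{\frac{e^\varepsilon}N}+\frac{m+n}N\Big).$$

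*Proof.* Let $H_\ell=\mathcal M(Q^\ell\otimes P^{m-\ell},Q_X^n)$. We bound $\mathbb E\operatorname{TV}(H_\ell,H_{\ell-1})$ and sum over $\ell=1,\dots,m$.

A draw from $Q$ is given by a uniform index in $\{1,\dots,N\}$. By convexity of total variation, we may fix the indices used for the first $\ell-1$ labelled records and for the unlabelled points. Condition on the $Z_r$ with these indices, and let $R$ be the set of remaining indices. Then $|R|\ge N-m-n$, and $(Z_r)_{r\in R}$ are still i.i.d. from $P$.

Let $\kappa_z$ be the output law when record $\ell$ equals $z$ and the later records are drawn afresh from $P$. This kernel satisfies the hypothesis of Lemma A.1. The two laws to be compared are $\frac1N\sum_r\kappa_{Z_r}$ and $\bar\kappa$. By that lemma, their distance is at most
$$\frac{m+n}N+\delta+\int\Big|\frac1N\sum_{r\in R}(g_{Z_r}-\bar g)\Big|\,d\bar\kappa.$$
By independence and Cauchy–Schwarz, the integral has expectation at most
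$$\Big(\frac1N\,\mathbb E\int g_Z^2\,d\bar\kappa\Big)^{1/2}\le\sqrt{e^\varepsilon/N}.\qquad∎$$

**Lemma A.3.** *Let $0\le w<D$. Let $G\subset(\mathcal X\times\mathcal Y)^N$ be measurable, and suppose that every nonempty section $G_{\mathbf x}$ has $\operatorname{diam}_{\mathbf x}G_{\mathbf x}\le w$. Then*
$$P^N(G)\le2\exp\big(-N(D-w)^2/8\big).$$

*Proof.* Enumerate $\Phi=\{\phi_1,\phi_2,\dots\}$, with repetitions if it is finite. Let $P_{\mathbf x}$ be the product of the conditional label laws at $x_1,\dots,x_N$. Define
$$\Lambda_L(\mathbf x,c)=\int\max_{l\le L}|\bar\phi_l(\mathbf x,\mathbf y)-c_l|\,P_{\mathbf x}(d\mathbf y),\qquad r(\mathbf x)=\sup_L\inf_{c\in[0,1]^L}\Lambda_L(\mathbf x,c).$$
The infimum may be taken over rational $c$, so $r$ is measurable.

We first show that $P_X^Nr\ge D/2$. Choose Borel maps $c^L$ with $\Lambda_L(\mathbf x,c^L(\mathbf x))\le r(\mathbf x)+1/L$. Along a diagonal subsequence, each coordinate $c_l^L$ converges weakly in $L^2(P_X^N)$ to some $c_l$ with values in $[0,1]$. For fixed $L_0$, the functional $c\mapsto\int\Lambda_{L_0}(\mathbf x,c(\mathbf x))\,dP_X^N$ is convex and norm-continuous, hence weakly lower semicontinuous. Since $\Lambda_{L_0}\le\Lambda_L$ for $L\ge L_0$, its value at the limit is at most $P_X^Nr$. Letting $L_0\to\infty$ gives $D/2\le P^Ns_c\le P_X^Nr$.

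We now use McDiarmid's (1989) inequality twice. It states that if a function $f$ of $N$ independent variables changes by at most $1/N$ when one variable changes, then $\mathbb P[f\le\mathbb Ef-t]\le e^{-2Nt^2}$. Put $t=(D-w)/4$.

Changing one $x_i$ changes $r$ by at most $1/N$, as one sees by coupling the other labels identically. Hence $r\ge w/2+t$, except on a set of $P_X^N$-probability at most $e^{-2Nt^2}$.

Fix $\mathbf x$ with $r(\mathbf x)\ge w/2+t$ and $G_{\mathbf x}\neq\emptyset$. Let $a_\phi$ be the midpoint of the hull of $\bar\phi(\mathbf x,G_{\mathbf x})$, and let $f(\mathbf y)=\sup_\phi|\bar\phi(\mathbf x,\mathbf y)-a_\phi|$. Then $f\le w/2$ on $G_{\mathbf x}$, whereas $P_{\mathbf x}f\ge r(\mathbf x)\ge w/2+t$. Changing one label changes $f$ by at most $1/N$, so $P_{\mathbf x}(G_{\mathbf x})\le e^{-2Nt^2}$. Integrate over $\mathbf x$. ∎

*Proof of Theorem 2.6.* There is nothing to prove if $D=0$. Otherwise fix $0\le w<D$, and let $F$ be the event that all the intervals have length at most $w$. In case (b), put $\delta=0$. We let $N\to\infty$ with $m$ and $n$ fixed.

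For $\mathbf z=(\mathbf x,\mathbf y)\in(\mathcal X\times\mathcal Y)^N$ with empirical law $Q$, define an output law $\nu_{\mathbf z}$ as follows. The unlabelled points are drawn from $Q_X^n$. The labelled sample is drawn from $P^m$ in case (a), and equals $(z_1,\dots,z_m)$ in case (b). In both cases, $\nu_{\mathbf z}$ does not depend on $y_{m+1},\dots,y_N$.

Let $\mathbf Z\sim P^N$. With probability tending to one, the indices of the unlabelled points are distinct and exceed $m$. Hence $\mathbb E\nu_{\mathbf Z}(F)\to\mathbb P[F]$.

Put $\beta(\mathbf z)=\sup_\phi\nu_{\mathbf z}[\bar\phi(\mathbf z)\notin I'_\phi]$. We claim that
$$\limsup_N\mathbb E\beta(\mathbf Z)\le\alpha+m\delta.\tag{5}$$
In case (a), validity under $Q$ gives $\beta(\mathbf z)\le\alpha+\operatorname{TV}(\mathcal M(Q^m,Q_X^n),\nu_{\mathbf z})$, and Lemma A.2 applies.

In case (b), for each of the finitely many labelled samples from $Q$, select a task whose conditional noncoverage is arbitrarily close to the supremum over $\Phi$. Post-hoc validity under $Q$ shows that these suprema average to at most $\alpha$ over the $N^m$ index tuples. By exchangeability, each tuple with distinct entries contributes $\mathbb E\beta(\mathbf Z)$ in expectation. The fraction of such tuples tends to one, which proves (5).

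Now let $G=\{\mathbf z:2\beta(\mathbf z)<\nu_{\mathbf z}(F)\}$. Suppose that $\mathbf z,\mathbf z'\in G$ differ only in the last $N-m$ labels. Then $\nu_{\mathbf z}=\nu_{\mathbf z'}$ and $\beta(\mathbf z)+\beta(\mathbf z')<\nu_{\mathbf z}(F)$. So for each $\phi$, with positive probability $F$ occurs and $I'_\phi$ contains both $\bar\phi(\mathbf z)$ and $\bar\phi(\mathbf z')$. This forces $|\bar\phi(\mathbf z)-\bar\phi(\mathbf z')|\le w$.

Fix $z_1,\dots,z_m$ and apply Lemma A.3 to the other $N-m$ coordinates, with diameter bound $wN/(N-m)$. The resulting bound is uniform in $z_1,\dots,z_m$, so $P^N(G)\to0$. Finally,
$$\mathbb E\nu_{\mathbf Z}(F)\le2\,\mathbb E\beta(\mathbf Z)+P^N(G).$$
Taking limits gives $\mathbb P[F]\le2\alpha+2m\delta$. Let $w\uparrow D$. ∎

### A.4 Proof of Theorem 2.7

(a) We use Kantorovich duality (Villani, 2009, Theorem 5.10) in the following form. For a random vector $V\in[0,1]^{\mathcal Y}$ and a random label $Y$, the largest value of $\mathbb E V_Y$ over their couplings equals
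$$\inf_{\psi\in\mathbb R^{\mathcal Y}}\Big\{\mathbb E\psi_Y+\mathbb E\max_y(V_y-\psi_y)\Big\}.$$
We may shift $\psi$ so that its minimum is zero. Replacing it by $\min\{\psi,1\}$ then leaves the inner maximum unchanged and does not increase the first term. So it suffices to consider $\psi\in[0,1]^{\mathcal Y}$ with minimum zero.

Fix $\zeta>0$, and fix $j$ for which the supremum in the definition of $D^\circ$ is at most $D^\circ+\zeta$. Apply the duality conditionally on each nonnull $A\in\mathcal A_j$, with $V_y=\phi(X,y)$, and set $\psi=0$ over null $A$. A coupling of $(V,Y)$ extends to one of $(X,Y)$ by drawing $X$ given $V$. We obtain a task $\psi$, constant on the cells of level $j$, such that $u(x)=\max_y(\phi-\psi)(x,y)$ lies in $[0,1]$ and
$$P\psi+P_Xu\le\sup_{Q\in\mathcal Q_j}Q\phi+\zeta.$$
For $\mathbf y\in K$, with $T_j$ as in Section A.2,
$$\bar\phi(\mathbf X,\mathbf y)\le\widehat P_{\mathbf y}\psi+\widehat P_Xu\le\sup_{Q\in\mathcal Q_j}Q\phi+\zeta+T_j+|\widehat P_Xu-P_Xu|.$$
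The last term has expectation at most $1/(2\sqrt n)$. Applying the same argument to $1-\phi$ gives
$$\mathbb E(|I_\phi|-D^\circ)_+\le3\zeta+2\,\mathbb ET_j+n^{-1/2}+2h,$$
uniformly in $\phi\in\Phi$. Take limits, and then let $\zeta\to0$.

(b) Let $Q_j\in\mathcal Q_j$ be any sequence, and let $\lambda$ be the product of $P_X$ and counting measure on $\mathcal Y$. This is a finite measure with $P\le\lambda$ and $Q_j\le\lambda$. For bounded measurable $f$, let $f_j(\cdot,y)$ be the conditional expectation of $f(\cdot,y)$ under $P_X$ given $\mathcal A_j$. Then $Q_jf_j=Pf_j$, and $f_j\to f$ in $L^1(\lambda)$. Hence $Q_jf\to Pf$.

Fix the unlabelled points and all but one labelled record, and let $\kappa_z$ be the output law as a function of that record. By Lemma A.1,
$$\operatorname{TV}\Big(\int\kappa_z\,Q_j(dz),\ \bar\kappa\Big)\le\delta+\int\Big|\int g_z(o)\,(Q_j-P)(dz)\Big|\,\bar\kappa(do).$$
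The last term tends to zero by bounded convergence. So the excess of this distance over $\delta$ tends to zero, for each value of the fixed data.

Now replace the laws of the $m$ records one at a time. At each step, the law of the fixed data is at most the finite measure $\lambda^{m-1}\otimes P_X^n$. Dominated convergence gives
$$\limsup_j\operatorname{TV}\big(\mathcal M(Q_j^m,P_X^n),\mathcal M(P^m,P_X^n)\big)\le m\delta.$$
Since $w<D^\circ$, we can choose $\phi_j\in\Phi$ and $Q_j,Q_j'\in\mathcal Q_j$ with $Q_j\phi_j-Q_j'\phi_j>w$. By validity under $Q_j$ and $Q'_j$ and the last display, $I'_{\phi_j}$ contains both values with probability at least $1-2\alpha-2m\delta-o(1)$ under $P$. ∎

### A.5 Proof of Proposition 3.1

For the upper bounds take $k=1$. In (a), use $c_\phi(x)=\phi(x,\operatorname{med}(Y\mid X=x))$. In (b), use the value of $\phi$ at the most likely label if $p^\star(x)\ge1/2$, and $c_\phi(x)=1/2$ otherwise.

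For the lower bounds, order the labels and let $F_x^{-1}$ be the conditional quantile function. With $U$ uniform on $[0,1]$ and independent of $X$, put
$$Y=F_X^{-1}(U),\qquad Y'=F_X^{-1}\big((U+\tfrac12)\bmod1\big).$$
Both $(X,Y)$ and $(X,Y')$ have law $P$. Take $k$ independent copies. For any centre, the triangle inequality gives
$$2P^ks_c\ge\mathbb E\sup_\phi|\bar\phi(\mathbf X,\mathbf Y)-\bar\phi(\mathbf X,\mathbf Y')|.$$
The $X_i$ are almost surely distinct, so $\phi(X_i,\cdot)$ can be chosen separately for each $i$.

In (a), choosing $y$ or $1-y$ at each point gives the lower bound $\mathbb E|Y-Y'|$. This equals $2\,\mathbb E|Y-\operatorname{med}(Y\mid X)|$, because $Y$ and $Y'$ lie on opposite sides of the conditional median.

In (b), choosing $\mathbb 1[y=Y_i]$ gives the lower bound $\mathbb P[Y\ne Y']$. On a circle of length one, an arc of length $p$ overlaps its half-turn in length $(2p-1)_+$. Hence $\mathbb P[Y\ne Y'\mid X]=\min\{1,2(1-p^\star(X))\}$. ∎

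## B Additional results

### B.1 Attaining the limit without regularity

**Proposition B.1.** *Fix any $\Phi$, $P$, $\varepsilon>0$ and $\zeta>0$. There is an $(\varepsilon,0)$-private procedure, post-hoc valid under every distribution, such that under $P$ we have $\sup_\phi|I'_\phi|\le D(\Phi,P)+\zeta$ with probability tending to one as $m,n\to\infty$.*

*Proof.* Choose $k$ and a score $s$ with $2P^ks<D+\zeta$. Split the two samples into $m'=\lfloor m/k\rfloor$ and $n'=\lfloor n/k\rfloor$ blocks of size $k$, discarding the remainders. If either number is zero, report $[0,1]$.

Release $\tilde s$, the mean score of the labelled blocks plus Laplace noise of scale $1/(m'\varepsilon)$. This is private because $0\le s\le1$. With $L=\log(6/\alpha)$, put
$$t=\tilde s+\sqrt{\frac L{2m'}}+\sqrt{\frac L{2n'}}+\frac L{m'\varepsilon}.$$
Let $K'$ be the set of labellings of the $kn'$ unlabelled points whose mean block score is at most $t$. Under any distribution, two applications of Hoeffding's inequality and the Laplace tail bound show that $K'$ contains the true labels with probability at least $1-\alpha/2$.

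Use (2) with $K'$ and $kn'$ in place of $K$ and $n$. The proof of Proposition 2.2 gives post-hoc validity. If $K'$ is nonempty, the triangle inequality bounds its diameter by $2t$. Under $P$, we have $2t\to2P^ks$ in probability. ∎

### B.2 Task-agnostic calibration needs regularity

**Proposition B.2.** *Let $\mathcal X$ be a single point and $Y$ be uniform on $[0,1]$. For each $m$, suppose that one $(\varepsilon,0)$-private release, with values in a standard Borel space, yields a valid interval $I'_\phi$ for every task. Then there is a single task $\phi$ with*
$$\liminf_{m\to\infty}\mathbb P\big[|I'_\phi|\ge1\big]\ge1-2\alpha,$$
*although $D(\{\phi\},P)=0$.*

*Proof.* Apply Lemma A.2 to the $m$th release with $n=0$, choosing $N_m$ so that the bound is at most $2^{-m}$. Draw independent uniform samples $S_m,S_m'$ of size $N_m$, with empirical laws $Q_m,Q'_m$.

Almost surely all the drawn points are distinct. Since the expected distances are summable, almost surely the laws of the release under $Q_m$ and $Q'_m$ are also within $o(1)$ of its law under $P$ in total variation. Fix such a realization, and let $\phi$ be the indicator of $\bigcup_mS_m$. Then $Q_m\phi=1$ and $Q'_m\phi=0$. By validity, under $P$ the interval $I'_\phi$ contains both $0$ and $1$ with probability at least $1-2\alpha-o(1)$. ∎
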